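# Spatial regret beyond linear controllers: undecidability under quadratic invariance

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study whether linear controllers are optimal for spatial regret, the worst-case cost gap between a distributed controller and an oracle with additional links. The plant is stable and the controller shares its graph, so quadratic invariance holds and the design problem is convex even over nonlinear policies. For unit-energy disturbances, no incrementally stabilizing nonlinear controller improves on linear time-invariant ones. For unit-peak disturbances, we prove that it is undecidable whether linear controllers are optimal, and undecidable whether the optimal regret is zero. Both results hold on a fixed three-node graph, for plants that repeat a one-shot decision problem between two players. For such plants, distinguishing zero regret from regret at least ε, with ε given in binary, is EXP-complete, and rational data can give a transcendental optimal regret. Finally, in one-shot problems with $m$ scalar inputs, linearity increases the worst-case peak cost by a factor of at most $m+\sqrt m+1$. Examples with $2^m$ disturbance channels show that this order is sharp, whereas a single player loses at most a factor $1+2\sqrt m$.

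## I. Introduction

Large-scale systems are operated by local controllers that each see only part of the measurements. Such constraints can make optimal control nonconvex and linear policies suboptimal, as Witsenhausen showed [1]. Much of distributed control theory identifies structures that avoid these difficulties. With quadratic costs and Gaussian noise, linear policies are optimal when information is static [2] or partially nested [3]. Quadratic invariance (QI) makes the search over linear controllers convex [4], and it holds when the controller communicates along the coupling graph of the plant [5].

In this setting, Martinelli, Martin, Ferrari-Trecate and Furieri [6] proposed *spatial regret*. It compares a distributed controller, disturbance by disturbance, with an oracle that has additional links. They give a semidefinite formulation for disturbances of bounded energy ($q=2$) and a linear programming upper bound for disturbances of bounded peak ($q=\infty$). Their synthesis, like its data-driven successor [7], searches over linear controllers. They note that the usual certificate of optimality for linear policies is lost once the controller is distributed [6, Remark 3].

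This question determines what the metric measures. Positive regret is meant to quantify the cost of missing links. If a nonlinear controller on the same graph removes that regret, the cost was due to linearity.

For centralized $\mathcal H_\infty$ control, nonlinear controllers bring no benefit [8]. Gattami, Bernhardsson and Rantzer [9] proved the corresponding result for finite-dimensional quadratic minimax teams. For peak-to-peak costs, nonlinear controllers can be strictly better even in the centralized case [10], and affine policies can lose a square-root factor in two-stage robust optimization [11]. The classical hardness results for decentralized decisions [12]–[14] concern nonconvex or discrete problems. They leave open how hard the convex problems singled out by QI become when linearity is not imposed.

***Contributions:*** We first show that, for $q=2$ and stable plants, the value computed in [6] is optimal among all incrementally stabilizing distributed controllers. This extends [9] to an infinite horizon, an oracle benchmark, and disturbances of exactly unit energy.

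Our main result is that no general certificate of this kind exists for $q=\infty$. On a fixed three-node graph, no algorithm decides whether linear controllers are optimal, or whether the optimal regret against an oracle with one additional link is zero. The plants have finite impulse responses and their inputs never affect their measurements, so signaling plays no role. The difficulty lies in a convex problem in which two players each choose one real number. With one player, that problem is decidable.

The key construction turns linear inequalities between the values of two unknown functions into a peak-to-peak specification. We combine it with the known simulation of Turing machines by piecewise-affine maps [15], [16]. Combined instead with interactive proofs [17], [18], it shows that approximating the regret of these two-player problems to a precision given in binary is EXP-complete. This excludes polynomial-time algorithms without any unproved hypothesis.

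Finally, we determine how much linearity can cost in one-shot problems. The worst factor has order $m$ for $m$ players with scalar inputs, and at most order $\sqrt m$ when a single player holds all $m$ inputs.

***Paper organization:*** Section II defines nonlinear distributed controllers and one-shot networks. Section III presents the main results. Section IV constructs the networks on which linearity is most costly, and Section V concludes. The remaining proofs are in the Appendix.

***Notation:*** We write $|\cdot|_q$ for vector norms and $\|\cdot\|_q$ for signal norms. For operators, $\|\cdot\|$ is the induced 2-norm, and for matrices, $\|\cdot\|_\infty$ is the induced $\infty$-norm. The *cube* is the set $\{v:|v|_\infty\le1\}$. The symbol $\mathbf 1$ is the all-ones vector, $(a)_+=\max(a,0)$, and $x^{[i]}$ is the part of $x$ at node $i$. Rational data are written in binary unless stated otherwise. EXP is the class of problems solvable in time $2^{\mathrm{poly}}$.

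## II. Problem Formulation

Let $\mathcal G$ be a directed graph. Let $l(j,i)$ be the length of a shortest path from $j$ to $i$, with $l(j,i)=\infty$ if there is none. We consider plants

$$
\begin{aligned}
x_{t+1}&=Ax_t+B_1w_t+B_2u_t,\qquad x_0=0,\\
z_t&=C_1x_t+D_{11}w_t+D_{12}u_t,\\
y_t&=C_2x_t+D_{21}w_t,
\end{aligned}\tag{1}
$$

and write $z=\mathbf P_{11}w+\mathbf P_{12}u$ and $y=\mathbf P_{21}w+\mathbf P_{22}u$. We adopt the network model of [6].

**Assumption 1.** The matrix $A$ is Schur stable. The $(i,j)$ blocks of $A,B_1,C_1,C_2,D_{11},D_{21}$ vanish when $l(j,i)>1$, and $B_2,D_{12}$ are block-diagonal.

**Definition 1.** A *distributed controller* $K$ is a collection of Borel maps

$$
u^{[i]}_t=k_{i,t}\big(y^{[j]}_s:\ 0\le s\le t-l(j,i)\big).\tag{2}
$$

Set $\tilde y=y-\mathbf P_{22}u$. The input at node $k$ reaches the measurement at node $j$ after at least $\max(1,l(k,j))$ steps. By induction on time and the triangle inequality for $l$, we have $u=Q(\tilde y)$ for a map $Q$ with the dependence pattern (2). Conversely, each such $Q$ is implemented by the distributed controller $u=Q(y-\mathbf P_{22}u)$. Hence

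$$
z=\mathbf P_{11}w+\mathbf P_{12}Q(\mathbf P_{21}w).\tag{3}
$$

We call $K$ *incrementally stabilizing* if $Q(0)=0$ and $Q$ is Lipschitz on $\ell_q$. The controllers in [6] are those for which $Q$ is a stable rational transfer matrix with the pattern (2); see [6, Proposition 1].

Let $J_2(w,K)=\|z\|_2^2$ and $J_\infty(w,K)=\|z\|_\infty$. Fix a stabilizing linear time-invariant oracle $\hat K$ on a supergraph $\hat{\mathcal G}$, with closed-loop map $\hat{\mathbf F}$. The spatial regret is

$$
\operatorname{SpReg}_q(K,\hat K)=\sup_{\|w\|_q=1}\big[J_q(w,K)-J_q(w,\hat K)\big].\tag{4}
$$

By (3), it is convex in $Q$. We denote by $\rho_q$ its infimum over incrementally stabilizing distributed controllers, and by $\rho_q^{\rm lin}$ its infimum over the controllers in [6].

Our results for $q=\infty$ concern plants that pose the same decision problem at every step.

**Definition 2.** A *team* with $p$ players is a list of rational matrices $(L;U_1,\dots,U_p;Y_1,\dots,Y_p)$. The cost of a policy $(f_1,\dots,f_p)$ is

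$$
\sup_{|v|_\infty\le1}\Big|Lv+\sum_{i=1}^pU_if_i(Y_iv)\Big|_\infty.\tag{5}
$$

We write $\gamma$ for the infimum of (5) over Lipschitz policies and $\gamma^{\rm lin}$ for its minimum over linear policies.

Computing $\gamma^{\rm lin}$ is a linear program (LP). Replacing each $f_i$ by its odd part does not increase (5), because the cube is symmetric.

The *one-shot network* of a team has nodes $1,\dots,p+1$. Its edges are $(1,i)$ and $(i,1)$ for $2\le i\le p$, together with $(p+1,1)$. Node 1 receives the disturbance and carries the performance output:

$$
\begin{gathered}
y_t^{[1]}=(Y_1w_t,\,w_{t-1}),\qquad y_t^{[i]}=Y_iw_t\quad(2\le i\le p),\qquad y_t^{[p+1]}=0,\\
z_t=\Big(w_t,\ \ Lw_{t-3}+\sum_{i=1}^pU_iu^{[i]}_{t-3}+u^{[p+1]}_{t-1}\Big).
\end{gathered}\tag{6}
$$

Signals vanish at negative times. Each node stores its past inputs in a shift register, and node 1 also stores past disturbances. Assumption 1 then holds, with $A$ nilpotent and $\mathbf P_{22}=0$.

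The oracle has the single additional link $(1,p+1)$. It applies $u_t^{[p+1]}=-Lw_{t-2}$, which it reads from $y^{[1]}_{t-1}$, and sets the other inputs to zero. Its output is $(w,0)$. It is therefore $\mathcal L_1$-optimal, as required in [6, Theorem 1].

**Lemma 1.** For a one-shot network, $\rho_\infty=(\gamma-1)_+$ and $\rho_\infty^{\rm lin}=(\gamma^{\rm lin}-1)_+$.

*Proof.* Applying an odd policy at every step, with $u^{[p+1]}=0$, gives both upper bounds. The regret is nonnegative because $z$ contains $w$.

Now take any controller. Let $w_0=v$ range over the cube, and set $w_1=\mathbf 1$ and $w_t=0$ afterwards. Then $u_0^{[i]}=f_i(Y_iv)$ for some $f_i$. Node $p+1$ has no information, so $u_2^{[p+1]}$ is constant. Taking the odd part of $z_3$ as a function of $v$ removes this constant and leaves a policy as in (5). That policy is Lipschitz for an incrementally stabilizing controller and linear for a linear one. ∎

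**Example 1.** One player observes $2v_1+v_2$, and the output is $(v_1-u,\,u)$. A linear gain $k$ costs at least $\max(|1-k|,3|k|)\ge3/4$. Clipping half of the observation to $[-1/2,1/2]$ costs $1/2$. After doubling the output, the one-shot network has $\rho_\infty=0$ and $\rho_\infty^{\rm lin}\ge1/2$.

## III. Main results

We begin with the case in which linearity costs nothing.

**Theorem 1.** Let Assumption 1 hold and let $K$ be a distributed controller. Suppose that one of the following holds:

- (a) $K$ is incrementally stabilizing for $q=2$.
- (b) The plant has sensor noise and an input penalty. That is, $w=(w',e)$ and $z=(z',\sigma u)$ for some $\sigma>0$, and $e$ enters (1) only as the term $\sigma e$ in $y$.

Then $\operatorname{SpReg}_2(K,\hat K)\ge\rho_2^{\rm lin}$. In particular, $\rho_2=\rho_2^{\rm lin}$.

The proof is in Appendix A. The rest of this section concerns $q=\infty$.

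### A. Finite approximation

Let $\gamma_k$ be the optimal value of (5) when $v$ is restricted to the points of $k^{-1}\mathbb Z^n$ in the cube, where $n=\dim v$. This is a finite LP, with one vector variable for each player and each possible observation.

**Lemma 2.** For every team, one can compute in polynomial time an integer $D$ such that

$$
\gamma_k\le\gamma\le\gamma_k+2D\|L\|_\infty/k\qquad\text{for all integers }k>D.\tag{7}
$$

The proof is in Appendix B. It follows that $\gamma$ can be computed to accuracy $\varepsilon$ in time exponential in a polynomial of the input length and $\log(1/\varepsilon)$.

Every policy, Lipschitz or not, costs at least $\gamma_k$. Allowing arbitrary functions therefore leaves $\gamma$ unchanged. By the proof of Lemma 1, allowing arbitrary distributed controllers also leaves the optimal regret of a one-shot network unchanged.

With one player, the action can be chosen separately for each observation $\eta$, so

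$$
\gamma=\sup_\eta\ \inf_u\ \max\{|Lv+U_1u|_\infty:\ |v|_\infty\le1,\ Y_1v=\eta\},
$$

where $\eta$ ranges over the image of the cube. Quantifier elimination computes this number exactly. We now show that this fails with two players.

### B. Undecidability

**Theorem 2.** Consider the three-node one-shot networks with two players, in which each player has one scalar input and each $Y_i$ has four rows.

1. No algorithm decides whether $\rho_\infty=0$.
2. No algorithm decides whether $\rho_\infty=\rho_\infty^{\rm lin}$.
3. For some such network, $\rho_\infty$ is transcendental. The infimum in (5) is then attained, but by no semialgebraic policy, and in particular by no policy with finitely many affine pieces.

Statements 1 and 2 hold even when the dimensions of $w$ and $z$ are fixed at suitable values.

The proof uses an intermediate problem. A *pairwise system* on $X=[0,1]^d$ is a finite list of inequalities

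$$
\alpha_c^\top f(x)+\beta_c^\top g(x')\le r_c\qquad\text{for all }(x,x')\in Z_c.\tag{8}
$$

The unknowns are functions $f:X\to\mathbb R^{m_1}$ and $g:X\to\mathbb R^{m_2}$. Each set has the form

$$
Z_c=\{o_c+\Gamma_c\xi:\ |\xi|_\infty\le1\}\subset X\times X,
$$

and all data are rational. For instance, $Z_c$ may be a point, or the graph of an affine map on a box.

The *violation* $\epsilon(f,g)$ is the least number, possibly negative, whose addition to every $r_c$ makes (8) true. Let $\epsilon^*$ be its infimum over bounded pairs. A pair is *$\Lambda$-regular* if each component is bounded by $\Lambda$ and is $\Lambda$-Lipschitz for $|\cdot|_\infty$.

**Lemma 3.** From a pairwise system and a rational $\Lambda>0$, one can construct in polynomial time a two-player team and a rational $\kappa\in(0,1/2]$ such that

$$
1+\kappa\epsilon^*\le\gamma\le1+\kappa\,\epsilon(f,g)\tag{9}
$$

for every $\Lambda$-regular pair $(f,g)$. Player $i$ has $m_i$ inputs and $d+1$ measurements. The upper bound is achieved by a positively homogeneous Lipschitz policy, which is zero if $f$ and $g$ are zero.

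*Proof.* We assign a face of the cube to each inequality. Let $v\in\mathbb R^n$ consist of a scalar $v_0$ and, for each $c$, a scalar $s_c$ and a vector $\xi_c$. Define the linear map

$$
(x,x')=\sum_c\Big[\frac{v_0+s_c}{2}\,(o_c+\Gamma_c\mathbf 1)+\Gamma_c(\xi_c-v_0\mathbf 1)\Big].\tag{10}
$$

Let $\mu$ be the larger of 1 and the largest absolute entry of its matrix. Player 1 observes $(v_0,x)$ and player 2 observes $(v_0,x')$.

Let $\mathcal F_c$ be the face on which $v_0=s_c=1$, and $s_e=-1$ and $\xi_e=\mathbf 1$ for all $e\ne c$. On this face, only the summand $c$ in (10) survives, and it equals $o_c+\Gamma_c\xi_c$. Thus (10) maps $\mathcal F_c$ onto $Z_c$.

Let $\sigma_c\in\{-1,0,1\}^n$ contain the fixed coordinates of $\mathcal F_c$, with zeros at the free ones. The team has one output for each inequality:

$$
\zeta_c=(1-\kappa r_c)\frac{\sigma_c^\top v}{|\sigma_c|_1}+\alpha_c^\top u^{[1]}+\beta_c^\top u^{[2]}.\tag{11}
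$$

Here $\kappa$ is the largest number in $(0,1/2]$ such that, for all $c$,

$$
\kappa|r_c|\le\tfrac12,\qquad 6n\mu\Lambda\kappa\,(|\alpha_c|_1+|\beta_c|_1)\le1.
$$

*Lower bound.* Given a Lipschitz policy, write its actions at $v_0=1$ as $\kappa f(x)$ and $\kappa g(x')$. These functions are bounded on $X$. On $\mathcal F_c$,

$$
\zeta_c=1+\kappa\big(\alpha_c^\top f(x)+\beta_c^\top g(x')-r_c\big).\tag{12}
$$

The cost is therefore at least $1+\kappa\epsilon^*$.

*Upper bound.* Let $(f,g)$ be $\Lambda$-regular, and let $\pi$ clip each coordinate to $[0,1]$. Use

$$
u^{[1]}=\kappa v_0\,f(\pi(x/v_0)),\qquad u^{[2]}=\kappa v_0\,g(\pi(x'/v_0)),
$$

with both actions zero at $v_0=0$. This policy is continuous, odd and positively homogeneous.

Each of its components is $3\kappa\Lambda$-Lipschitz. Indeed, for $a,\bar a>0$, $b\in[0,a]^d$ and $\bar b\in[0,\bar a]^d$,

$$
\begin{aligned}
|af(b/a)-\bar af(\bar b/\bar a)|_\infty
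&\le\Lambda|a-\bar a|+\Lambda|\bar ab/a-\bar b|_\infty\\
&\le2\Lambda|a-\bar a|+\Lambda|b-\bar b|_\infty.
\end{aligned}
$$

Clipping $x$ to $[0,v_0]^d$ is 1-Lipschitz in $(v_0,x)$. This proves the claim for $v_0>0$, and oddness and continuity extend it to all $v_0$.

Fix $v$ in the cube. Obtain $\bar v\in\mathcal F_c$ by resetting the fixed coordinates, and put $\delta=|v-\bar v|_1$. Then $\sigma_c^\top v=|\sigma_c|_1-\delta$. In passing from $\bar v$ to $v$, the first term of (11) decreases by at least $\delta/(2n)$. The other terms increase by at most

$$
3\kappa\Lambda\mu(|\alpha_c|_1+|\beta_c|_1)\,\delta\le\delta/(2n).
$$

By (12), $\zeta_c(v)\le\zeta_c(\bar v)\le1+\kappa\epsilon(f,g)$. Since $\zeta_c$ is odd, the same bound holds for $|\zeta_c(v)|$. ∎

We apply Lemma 3 to the classical LP form of a discounted Bellman equation.

**Lemma 4.** Consider a one-tape Turing machine that moves its head at every step and never stops, together with a finite input. Give each state a reward in $\{-1,0,1\}$, and let $\varrho_t$ be the reward at step $t$. One can construct a team as in Theorem 2, an integer $h\ge2$ and a rational $\kappa'>0$ such that

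$$
\gamma=1+\kappa'\sum_{t\ge0}(2h)^{-t}\varrho_t\ \ge\ \tfrac12.\tag{13}
$$

A positively homogeneous Lipschitz policy attains $\gamma$. If no state has positive reward, then $\gamma^{\rm lin}\le1$. The dimensions of the team depend only on the machine.

*Proof.* We encode configurations as in [15], [16]. Number the states and symbols from zero, with zero the blank symbol. Choose $h$ at least the number of states and at least twice the number of symbols. Encode a half-tape $a_1a_2\cdots$ by $\sum_k2a_kh^{-k}$. If its first symbol is $a$, this number lies in $I_a=[2a/h,(2a+1)/h]$.

A configuration in state $s$ becomes a point $(s/h,x_L,x_R)\in X=[0,1]^3$, where the right half-tape begins with the scanned cell. It lies in one of the boxes

$$
X_c=\{s/h\}\times I_a\times I_b,\qquad c=(s,a,b).
$$

Distinct boxes are at distance at least $1/h$. Suppose that the machine writes the symbol $e$ on $X_c$. Its tape update is

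$$
\Big(\frac{2e+x_L}{h},\ hx_R-2b\Big)
\qquad\text{or}\qquad
\Big(hx_L-2a,\ \frac{2a+x_R+2(e-b)/h}{h}\Big)
$$

for a right or a left move, respectively. One step is thus an $h$-Lipschitz affine map $\tau_c:X_c\to X$. Write $\varrho(c)$ for the reward on $X_c$, and $x_0,x_1,\dots$ for the encoded run.

Set $\lambda=1/(2h)$ and $\Lambda=8h$. Let $\pi_c$ clip to $X_c$, and let $\chi_c(x)=(1-2h\operatorname{dist}_\infty(x,X_c))_+$. Define

$$
(\mathcal BV)(x)=\sum_c\chi_c(x)\big[\varrho(c)+\lambda V(\tau_c(\pi_cx))\big].
$$

Suppose that $|V|\le2$ and that $V$ is $\Lambda$-Lipschitz. Each summand is bounded by 2 and has Lipschitz constant at most $4h+\lambda h\Lambda=\Lambda$. The sets $\{\chi_c>0\}$ are disjoint and relatively open, so a segment joining two of them contains a point where all summands vanish. Hence $\mathcal BV$ satisfies the same two bounds.

The map $\mathcal B$ is a contraction in the supremum norm. It therefore has a fixed point $V$ with these bounds, and

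$$
V(x)=\varrho(c)+\lambda V(\tau_cx)\quad\text{on }X_c,\qquad V(x_0)=\sum_t\lambda^t\varrho_t.
$$

Now consider the pairwise system

$$
\begin{aligned}
\lambda g(\tau_cx)-f(x)&\le-\varrho(c)&&(x\in X_c),\\
f(x)-g(x)&\le0&&(x\in X),\\
g(x_0)&\le0.
\end{aligned}\tag{14}
$$

A bounded pair with violation $\epsilon$ satisfies $g(x_t)\ge\varrho_t+\lambda g(x_{t+1})-2\epsilon$. Iterating gives

$$
\epsilon\ge g(x_0)\ge V(x_0)-\frac{2\epsilon}{1-\lambda},
\qquad\text{so}\qquad
\epsilon\ge\epsilon_0:=\frac{1-\lambda}{3-\lambda}V(x_0).
$$

Conversely, take $g=V-2\epsilon_0/(1-\lambda)$ and $f=g+\epsilon_0$. This pair violates every inequality in (14) by exactly $\epsilon_0$. It is bounded by 5 and is therefore $\Lambda$-regular.

Lemma 3 gives $\gamma=1+\kappa\epsilon_0$, and $|\epsilon_0|\le1$ yields (13). If no reward is positive, the zero pair has violation zero. The zero policy then costs at most 1. ∎

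*Proof of Theorem 2.* Take a universal Turing machine. Modify it so that, instead of halting, it enters a marked state and moves right forever. Give all other states reward zero.

For statement 1, give the marked state reward $+1$. By Lemmas 1 and 4, $\rho_\infty=0$ exactly when the original machine does not halt on its input.

For statement 2, give the marked state reward $-1$ and double the outputs of the team. Then $1\le\gamma\le\gamma^{\rm lin}\le2$, and $\gamma<2$ exactly when the machine halts. Compute $\gamma^{\rm lin}$ by linear programming. If it is below 2, the machine halts. Otherwise, the machine halts exactly when $\rho_\infty\ne\rho_\infty^{\rm lin}$. In both cases an algorithm would decide the halting problem.

For statement 3, use a machine that visits a state of reward $+1$ at times $t_1<t_2<\cdots$ with $t_j\ge j!$, and has reward zero otherwise. The ratios $t_{j+1}/t_j$ are unbounded, so $\sum_j(2h)^{-t_j}$ is a Liouville number. By (13), $\gamma$ and $\rho_\infty$ are transcendental.

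Suppose that a semialgebraic policy attained $\gamma$. Let the coefficients in its defining formula vary over all real values for which the formula defines a policy. No policy in this family costs less than $\gamma$, by Lemma 2. Thus $\gamma$ is the minimum cost in the family, and is defined by a first-order formula with rational coefficients. The Tarski–Seidenberg theorem makes $\gamma$ algebraic, a contradiction. ∎

**Remark 1.** By Lemma 2, the one-shot networks with $\rho_\infty<\rho_\infty^{\rm lin}$ can be enumerated. By Theorem 2, those with equality cannot. No sound, algorithmically checkable system of certificates therefore covers all networks on which linear controllers are optimal.

**Remark 2.** In (4), a nonlinear controller may exploit its knowledge of the disturbance level. One could instead minimize $\rho$ subject to $J_\infty(w,K)-J_\infty(w,\hat K)\le\rho\|w\|_\infty$ for all $w$. This can only increase the optimal regret, and the policies of Lemma 3 are homogeneous. Theorem 2 and the hardness claims below therefore hold for this definition too.

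### C. Complexity of approximation

The next theorem shows that the exponential running time obtained from Lemma 2 is unavoidable.

**Theorem 3.** Given a two-player one-shot network and a rational $\varepsilon>0$, consider the problem of distinguishing $\rho_\infty=0$ from $\rho_\infty\ge\varepsilon$.

1. If $\varepsilon$ is written in binary, the problem is EXP-complete. It has no polynomial-time algorithm.
2. If $1/\varepsilon$ is an integer written in unary, the problem is PSPACE-hard.

*Proof.* Membership in EXP follows from Lemmas 1 and 2.

For hardness, we use two published results on public-coin interactive proofs. Every language in PSPACE has such a proof with a polynomial-time verifier [18]. Every language in P has one with a verifier that runs in polynomial time and logarithmic space [17]. In both cases, the best prover is accepted with probability at least $2/3$ on members and at most $1/3$ on nonmembers. Padding the input in the second result gives, for every language in EXP, a verifier with polynomial space and exponential time.

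Model the verifier as a one-tape binary machine on polynomially many cells, which rejects if its head leaves them. Each nonhalting state has two transitions, selected either by the prover or by a fair coin. From the initial configuration $x_0$, it stops within $T$ steps. The bound $T$ is exponential for statement 1 and polynomial for statement 2.

Encode the state, head position and tape by $x\in\{0,1\}^d$. Fixing the state, head position and scanned bit defines a face $X_c$ of $[0,1]^d$. There are polynomially many such faces. On a nonhalting face, each transition $\tau_{c,b}$, $b\in\{0,1\}$, replaces the fixed coordinates by constants and copies the others.

For $f=(f_0,f_1)$ and scalar $g$, impose the pairwise system

$$
\begin{aligned}
g(\tau_{c,b}x)&\le f_b(x)&&\text{on nonhalting faces, }b=0,1,\\
f_b(x)&\le g(x)&&\text{on prover faces, }b=0,1,\\
\tfrac12(f_0(x)+f_1(x))&\le g(x)&&\text{on coin faces},\\
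g(x)&\ge1&&\text{on accepting faces},\\
g(x)&\ge0&&\text{on rejecting faces},\\
g(x_0)&\le\tfrac13.
\end{aligned}
$$

Apply Lemma 3 with $\Lambda=d$. Let $a(x)$ be the optimal acceptance probability from $x$, and set it to zero on strings that encode no configuration.

Suppose first that the input is a nonmember. Let $g$ be the multilinear extension of $a$. Let $f_b$ be the multilinear extension of $a(\tau_{c,b}x)$, taken as zero at vertices where no transition is defined. The inequalities hold at the vertices of each face, by the Bellman equation and $a(x_0)\le1/3$. They are multilinear in the free coordinates, so they hold on the whole face. These functions take values in $[0,1]$ and are $d$-Lipschitz. Hence $\gamma\le1$ and $\rho_\infty=0$.

Now suppose that the input is a member, and that a pair has violation at most $\epsilon$, where $\epsilon\ge0$. Backward induction gives $g(x)\ge a(x)-(2k+1)\epsilon$ whenever all runs from $x$ stop within $k$ steps. Therefore

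$$
\tfrac13+\epsilon\ge g(x_0)\ge\tfrac23-(2T+1)\epsilon .
$$

It follows that $\epsilon^*\ge1/(6T+6)$ and $\rho_\infty\ge\kappa/(6T+6)$.

In this construction, $1/\kappa$ is polynomially bounded. The integer $1/\varepsilon=\lceil(6T+6)/\kappa\rceil$ thus has polynomial length in the required notation. Finally, $\mathrm P\ne\mathrm{EXP}$ by the time hierarchy theorem. ∎

### D. The cost of linearity

Restricting a team to linear policies replaces these hard problems by one LP. We now bound the resulting loss. In a one-shot network, $1+\rho_\infty$ is the optimal worst-case peak cost.

**Theorem 4.** If the players of a one-shot network have $m$ scalar inputs in total, then

$$
1+\rho_\infty^{\rm lin}\le(m+\sqrt m+1)(1+\rho_\infty).\tag{15}
$$

With a single player, the factor can be replaced by $1+2\sqrt m$. Conversely, for every power of two $m$, there is a one-shot network with $m$ scalar-input players and $2^m$ disturbance channels such that

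$$
\rho_\infty=0,\qquad\rho_\infty^{\rm lin}\ge m/48-1.\tag{16}
$$

The upper bounds are proved in Appendix C. The next section proves (16).

## IV. An extremal family of networks

In this family, each player misses one direction of a vector with small 1-norm. It compensates with a robust location estimator of the kind introduced by Huber [19]. We choose the missing directions so that the estimation errors largely cancel in the output.

Let $H$ be an $m\times m$ Hadamard matrix with columns $h_i$. Its entries are $\pm1$ and $HH^\top=mI$. For $a\in\mathbb R^m$, let $e_i(a)$ be the unique zero of the strictly decreasing function

$$
G_i(t)=\sum_{k=1}^m\tanh(H_{ki}a_k-t).
$$

Then $e_i(a+th_i)=e_i(a)+t$. Write $e(a)$ for the vector of these numbers.

**Lemma 5.** If $|a|_1\le m/8$, then $|He(a)|_\infty\le16/7$.

*Proof.* The first two derivatives of $\tanh$ are bounded by 1 in absolute value. Thus $|G_i(t)+m\tanh t|\le m/8$, which gives $|e_i|\le1$. On $[-1,1]$,

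$$
-G_i'(t)\ge m\operatorname{sech}^2(1)-m/8\ge m/4 .
$$

Put $\psi_k=\tanh a_k$, so that $G_i(0)=h_i^\top\psi$ and $|e_i|\le4|h_i^\top\psi|/m$. Since $\psi_k^2\le|a_k|$,

$$
\sum_ie_i^2\le\frac{16}{m^2}|H^\top\psi|_2^2=\frac{16}{m}|\psi|_2^2\le2 .
$$

The slope $s=-G_i'(0)=\sum_k\operatorname{sech}^2a_k$ does not depend on $i$, and $s\ge7m/8$. Taylor's theorem gives $se=H^\top\psi+r$ with $|r_i|\le me_i^2/2$. Hence

$$
s|He|_\infty\le m|\psi|_\infty+|r|_1\le2m.\qquad∎
$$

We next represent the 1-norm ball as a section of the cube. Define $E:\mathbb R^m\to\mathbb R^{2^m}$ by $(Ea)_\sigma=16\,\sigma^\top a/m$ for $\sigma\in\{\pm1\}^m$. Then $|Ea|_\infty=16|a|_1/m$. Let $E^+$ be a rational left inverse of $E$, and set

$$
\Pi=I-EE^+,\qquad\Pi_i=I-h_ih_i^\top/m .
$$

Player $i$ observes $(\Pi v,\ \Pi_iE^+v)$. The output of the team is $E^+v+Hu$.

*Nonlinear policies.* Using a common rule, the players select from $\Pi v$ a point $v^\circ$ of the cube with $\Pi v^\circ=\Pi v$. Then $v-v^\circ=Ea$ for a vector with $|a|_1\le m/8$, and player $i$ knows $\Pi_ia$. It applies

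$$
u_i=e_i(\Pi_ia)-h_i^\top E^+v^\circ/m=e_i(a)-h_i^\top E^+v/m .
$$

The output is $He(a)$. Lemma 5 gives $\gamma\le16/7$, where Lemma 2 allows us to use a policy that need not be Lipschitz.

*Linear policies.* On disturbances $v=Ea$, a linear policy has the form $u_i=k_i^\top a$ with $k_i^\top h_i=0$. The output is $(I+\sum_ih_ik_i^\top)a$. This matrix has trace $m$, so some diagonal entry is at least 1. Take $a$ to be $m/16$ times the corresponding coordinate vector. Then $|v|_\infty=1$, and hence $\gamma^{\rm lin}\ge m/16$.

Dividing the output by 3 and applying Lemma 1 proves (16). On these networks, linear synthesis assigns the oracle's link a value proportional to the number of nodes, although a nonlinear controller has zero regret without it.

## V. Conclusion

For stable network-structured plants and $q=2$, linear synthesis gives the optimal spatial regret among incrementally stabilizing controllers. For $q=\infty$, convexity and QI guarantee neither linear optimality nor tractability. Two players acting once already make exact questions undecidable and high-precision approximation EXP-complete.

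Several questions remain. Our hardness results do not cover a fixed additive accuracy, and our constructions use partial measurements rather than local state feedback. The bound (15) is proved only for one-shot networks, and the matching examples have exponentially many disturbance channels. It would be useful to determine the cost of linearity for general plants with subsystems of bounded dimension.

## References

[1] H. S. Witsenhausen, "A counterexample in stochastic optimum control," *SIAM J. Control*, vol. 6, 1968.

[2] R. Radner, "Team decision problems," *Ann. Math. Statist.*, vol. 33, 1962.

[3] Y.-C. Ho and K.-C. Chu, "Team decision theory and information structures in optimal control problems—Part I," *IEEE Trans. Autom. Control*, vol. 17, 1972.

[4] M. Rotkowitz and S. Lall, "A characterization of convex problems in decentralized control," *IEEE Trans. Autom. Control*, vol. 51, 2006.

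[5] A. S. M. Vamsi and N. Elia, "Optimal distributed controllers realizable over arbitrary networks," *IEEE Trans. Autom. Control*, vol. 61, 2016.

[6] D. Martinelli, A. Martin, G. Ferrari-Trecate, and L. Furieri, "A graph-informed regret metric for optimal distributed control," arXiv:2511.14280, 2025.

[7] V. Gupta, D. Martinelli, G. Ferrari-Trecate, L. Furieri, and A. Karimi, "Data-driven optimal distributed controller synthesis via spatial regret," arXiv:2605.02506, 2026.

[8] P. P. Khargonekar and K. Poolla, "Uniformly optimal control of linear time-invariant plants: Nonlinear time-varying controllers," *Syst. Control Lett.*, vol. 6, 1986.

[9] A. Gattami, B. Bernhardsson, and A. Rantzer, "Robust team decision theory," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[10] A. A. Stoorvogel, "Nonlinear $\mathcal L_1$ optimal controllers for linear systems," *IEEE Trans. Autom. Control*, vol. 40, 1995.

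[11] D. Bertsimas and V. Goyal, "On the power and limitations of affine policies in two-stage adaptive optimization," *Math. Program.*, vol. 134, 2012.

[12] C. H. Papadimitriou and J. N. Tsitsiklis, "Intractable problems in control theory," *SIAM J. Control Optim.*, vol. 24, 1986.

[13] D. S. Bernstein, R. Givan, N. Immerman, and S. Zilberstein, "The complexity of decentralized control of Markov decision processes," *Math. Oper. Res.*, vol. 27, 2002.

[14] A. Pnueli and R. Rosner, "Distributed reactive systems are hard to synthesize," in *Proc. IEEE FOCS*, 1990.

[15] C. Moore, "Unpredictability and undecidability in dynamical systems," *Phys. Rev. Lett.*, vol. 64, 1990.

[16] P. Koiran, M. Cosnard, and M. Garzon, "Computability with low-dimensional dynamical systems," *Theoret. Comput. Sci.*, vol. 132, 1994.

[17] S. Goldwasser, Y. T. Kalai, and G. N. Rothblum, "Delegating computation: Interactive proofs for muggles," *J. ACM*, vol. 62, 2015.

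[18] A. Shamir, "IP = PSPACE," *J. ACM*, vol. 39, 1992.

[19] P. J. Huber, "Robust estimation of a location parameter," *Ann. Math. Statist.*, vol. 35, 1964.

[20] M. Sion, "On general minimax theorems," *Pacific J. Math.*, vol. 8, 1958.

[21] J. S. Shamma and M. A. Dahleh, "Time-varying versus time-invariant compensation for rejection of persistent bounded disturbances and robust stabilization," *IEEE Trans. Autom. Control*, vol. 36, 1991.

[22] C. de Boor, K. Höllig, and S. Riemenschneider, *Box Splines*. Springer, 1993.

[23] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*. Cambridge Univ. Press, 1997.

## Appendix

We twice use the minimax theorem [20]: for a continuous convex–concave function on a product of convex sets, one of which is compact, the infimum and supremum can be exchanged.

### A. Proof of Theorem 1

Assume that $\rho=\operatorname{SpReg}_2(K,\hat K)$ is finite. Fix a horizon $T$, and let $n$ be the dimension of the disturbances supported on $\{0,\dots,T-1\}$. Write $P_{ab}$ for the compression of $\mathbf P_{ab}$ to this window.

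Let $\mathcal R$ be the set of matrices on the window with the pattern (2). In case (a), also require $\|R\|\le M$ for $R\in\mathcal R$, where $M$ is the Lipschitz constant of $Q$. Put $F(R)=P_{11}+P_{12}RP_{21}$. Define the symmetric matrix $W$ by $v^\top Wv=\|\hat{\mathbf F}v\|_2^2$, including the response after the window. For $\Sigma\succeq0$ of trace one, set

$$
\varphi(\Sigma)=\inf_{R\in\mathcal R}\operatorname{tr}\big[\Sigma\,(F(R)^\top F(R)-W)\big].
$$

**Step 1: one window.** Let $\Sigma\succ0$ and $v=\sqrt n\,\Sigma^{1/2}\xi$, with $\xi$ uniform on the unit sphere. Let $g$ have the pattern (2). Assume that it is $M$-Lipschitz in case (a), and Borel and bounded on the support of $P_{21}v$ in case (b). We claim that, for every constant vector $c$,

$$
\mathbb E\,|c+P_{11}v+P_{12}g(P_{21}v)|_2^2\ge\varphi(\Sigma)+\operatorname{tr}(\Sigma W).\tag{17}
$$

Write $P_{21}v=Y\xi$. Orthogonal projection in $L^2$ onto the linear functions of $\xi$ removes $c$ and sends $g(Y\xi)$ to $n\,\mathbb E[g(Y\xi)\xi^\top]\xi$. It suffices to show that the latter equals $RY\xi$ for some $R\in\mathcal R$.

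In case (a), suppose first that $g$ is smooth. By the divergence theorem, we may take $R$ to be the average of the Jacobian $Dg(Y\xi')$ over $\xi'$ in the unit ball. This matrix lies in $\mathcal R$. The general case follows by mollification, since $\mathcal R$ is compact.

In case (b), each component $g_a$ depends only on its permitted rows of $Y\xi$. Reflection in the span of those rows of $Y$ preserves both $g_a$ and the law of $\xi$. Hence $\mathbb E[g_a\xi]$ lies in that span, as required.

**Step 2: a disturbance of unit energy.** Take independent copies $v_0,v_1,\dots$ of $v$, and successive windows separated by $S$ idle steps. For small $\delta>0$, let $\nu$ be the first $b$ such that

$$
\delta^2\Big(n+\sum_{a<b}|v_a|_2^2\Big)>1 .
$$

It is bounded because $\Sigma\succ0$. Apply $\delta v_b$ in window $b$ for each $b<\nu$. Since $|v_b|_2^2\le n$, the energy used lies in $(1-n\delta^2,1]$. Put the remaining energy into one impulse in window $\nu$, so that $\|w\|_2=1$.

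The event $\{b<\nu\}$ depends only on earlier windows, and $\mathbb E|v|_2^2=1$. Hence $\delta^2\mathbb E\nu\in(1-n\delta^2,1]$.

Condition on the earlier windows and on $b<\nu$. By (3), the output in window $b$, divided by $\delta$, has the form in (17). In case (b), $g$ is bounded because $\sigma^2\|u\|_2^2\le\rho+\|\hat{\mathbf F}\|^2$. Summing over windows gives

$$
\mathbb E\|z\|_2^2\ge\delta^2\,\mathbb E\nu\,\big(\varphi(\Sigma)+\operatorname{tr}(\Sigma W)\big).
$$

The convolution kernel of $\hat{\mathbf F}^*\hat{\mathbf F}$ is absolutely summable. Cross terms between windows therefore contribute at most the tail sum $\eta_S$ of this kernel, where $\eta_S\to0$. Thus

$$
\mathbb E\|\hat{\mathbf F}w\|_2^2\le\delta^2\,\mathbb E\nu\operatorname{tr}(\Sigma W)+n\delta^2\|\hat{\mathbf F}\|^2+\eta_S .
$$

Subtracting, and letting $\delta\to0$ and $S\to\infty$, gives $\varphi(\Sigma)\le\rho$. Concavity of $\varphi$ extends this bound to singular $\Sigma$. By the minimax theorem, there is $R_T\in\mathcal R$ with

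$$
F(R_T)^\top F(R_T)\preceq W+(\rho+1/T)I.\tag{18}
$$

The norms $\|R_T\|$ are bounded uniformly in $T$. In case (b), this holds because $\sigma^2R_T$ is a block of $F(R_T)$.

**Step 3: time invariance.** We average over time shifts, an idea also used in [21]. Work on $\ell_2(\mathbb Z)$. Let $\chi_k$ restrict signals to $\{k,\dots,k+T-1\}$, and let $R_{T,k}$ be $R_T$ shifted to that window. Define

$$
Vw=(T^{-1/2}\chi_kw)_{k\in\mathbb Z},\qquad\mathbf Q_T=V^*\Big(\bigoplus_kR_{T,k}\Big)V .
$$

The map $V$ is an isometry. The operator $\mathbf Q_T$ is a time-invariant finite impulse response filter with the pattern (2), so it is feasible for $\rho_2^{\rm lin}$.

If $\mathbf P$ is a shift by $j$ steps, then $\|V\mathbf P-(\bigoplus\mathbf P)V\|\le\min(2,\sqrt{2|j|/T})$. This norm therefore tends to zero for every absolutely summable convolution operator $\mathbf P$. We apply this to $\mathbf P_{11}$, $\mathbf P_{12}^*$, $\mathbf P_{21}$ and $\hat{\mathbf F}$. Writing $\mathbf F(R)=\mathbf P_{11}+\mathbf P_{12}R\mathbf P_{21}$, we obtain

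$$
\Big\|\mathbf F(\mathbf Q_T)-V^*\Big(\bigoplus_k\mathbf F(R_{T,k})\Big)V\Big\|\to0 .
$$

Uniformly over $\|w\|_2=1$, inequality (18) now gives

$$
\begin{aligned}
\|\mathbf F(\mathbf Q_T)w\|_2^2
&\le\frac1T\sum_k\|\chi_k\mathbf F(R_{T,k})\chi_kw\|_2^2+o(1)\\
&\le\rho+\frac1T\sum_k\|\hat{\mathbf F}\chi_kw\|_2^2+o(1)\\
&=\rho+\|\hat{\mathbf F}w\|_2^2+o(1).
\end{aligned}
$$

Letting $T\to\infty$ proves $\rho_2^{\rm lin}\le\rho$. ∎

### B. Proof of Lemma 2

Only the upper bound needs proof. We interpolate a solution on the grid without giving any player additional information, using a box spline [22].

For each $i$, compute a basis of $\ker Y_i$ consisting of integer vectors. Let $\Xi$ list all these vectors, together with two copies of each coordinate vector. Set $D=\sum_{\xi\in\Xi}|\xi|_\infty$. Let $\phi$ be the density of $\sum_{\xi\in\Xi}\theta_\xi\xi$, where the $\theta_\xi$ are independent and uniform on $[0,1]$.

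The density $\phi$ vanishes outside $|x|_\infty\le D$. It is an average of translates of a product of tent functions, so it is Lipschitz and satisfies $\sum_{a\in\mathbb Z^n}\phi(a-x)=1$.

Let $\mathcal Z_i$ be the lattice generated by the chosen basis of $\ker Y_i$. One convolution factor of $\phi$ is the uniform measure on a fundamental cell of $\mathcal Z_i$. The lattice translates of this cell tile $\ker Y_i$. Hence the sum of $\phi(a-x)$ over any coset of $\mathcal Z_i$ is invariant under translation of $x$ along $\ker Y_i$.

Take an optimal policy $f$ for the grid LP, extended by zero to other observations. Define

$$
\tilde f_i(v)=\sum_{a\in\mathbb Z^n}\phi\big(a-(k-D)v\big)\,f_i(Y_ia/k).
$$

This function is Lipschitz. Since $f_i(Y_ia/k)$ is constant on cosets of $\mathcal Z_i$, it is also invariant along $\ker Y_i$. It is therefore a Lipschitz function of $Y_iv$.

For $v$ in the cube, each nonzero term has $|a|_\infty\le k$ and $|a/k-v|_\infty\le2D/k$. The weights are the same for all players. The output is thus a convex combination of grid outputs, plus an error of norm at most $2D\|L\|_\infty/k$. This proves (7). ∎

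### C. Proof of the upper bounds in Theorem 4

By Lemma 1, it suffices to bound $\gamma^{\rm lin}$ in terms of $\gamma$. Fix a Lipschitz policy $f$ with cost $c$ and output $\zeta(v)$. Let $\mathcal U$ be the range of $[U_1\ \cdots\ U_p]$, and let $d=\dim\mathcal U\le m$. The case $d=0$ is trivial.

We use the standard construction behind the Kadec–Snobar projection bound. Let $N:\mathbb R^d\to\mathcal U$ map the Euclidean unit ball onto the ellipsoid of largest volume in $\{z\in\mathcal U:|z|_\infty\le1\}$. Denote the rows of $N$ by $b_k^\top$. John's theorem [23] gives weights $\omega_k\ge0$ with $\sum_k\omega_kb_kb_k^\top=I$ and $\sum_k\omega_k=d$. The map $Jz=\sum_k\omega_kb_kz_k$ satisfies

$$
JN=I,\qquad|Jz|_2\le\sqrt d\,|z|_\infty,\qquad|N\eta|_\infty\le|\eta|_2 .
$$

Thus $NJ$ projects onto $\mathcal U$. Since $(I-NJ)Lv=(I-NJ)\zeta(v)$,

$$
\|(I-NJ)L\|_\infty\le(1+\sqrt d)\,c.\tag{19}
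$$

**One player.** Comparing $v$ with $-v$ shows that $L$ has norm at most $c$ on $\ker Y_1$. The Hahn–Banach theorem, applied to each row, gives a matrix $\tilde L$ that agrees with $L$ on this kernel and satisfies $\|\tilde L\|_\infty\le c$. There is a gain $K_1$ with $U_1K_1Y_1=NJ(\tilde L-L)$. Its closed-loop matrix is $(I-NJ)L+NJ\tilde L$, whose norm is at most $(1+2\sqrt d)c$.

**Several players.** Among the matrices $J(L+\sum_iU_iK_iY_i)$, choose $F$ minimizing $\max_{|v|_\infty\le1}|Fv|_2$, and call the minimum $\theta$. The corresponding closed-loop matrix is $(I-NJ)L+NF$. By (19), it remains to prove $\theta\le dc$. We may assume $\theta>0$.

By the minimax theorem, there is $\Sigma\in\operatorname{conv}\{vv^\top:|v|_\infty\le1\}$ for which $F$ minimizes $\operatorname{tr}(F\Sigma F^\top)$ over the same matrices, with value $\theta^2$. The stationarity conditions are

$$
(JU_i)^\top F\Sigma Y_i^\top=0\qquad\text{for all }i.\tag{20}
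$$

Let $S=F\Sigma F^\top$ have rank $r\le d$, and let $\eta$ be uniform on the unit sphere of its range. With inverses taken on that range, set

$$
v=\Sigma F^\top S^{-1/2}\eta,\qquad a=S^{1/2}\eta .
$$

The Cauchy–Schwarz inequality gives $|v_j|\le\sqrt{\Sigma_{jj}}\le1$, so $v$ lies in the cube. Moreover,

$$
\mathbb E[av^\top]=F\Sigma/r,\qquad\mathbb E|a|_2^2=\theta^2/r .
$$

By (20), the vectors $(JU_i)^\top a$ and $Y_iv$ are uncorrelated linear functions of $\eta$. A reflection of the sphere therefore negates the first and fixes the second. It follows that $\mathbb E[a^\top JU_if_i(Y_iv)]=0$, and the same holds with $K_iY_iv$ in place of $f_i(Y_iv)$. Consequently,

$$
\frac{\theta^2}{r}=\mathbb E[a^\top Fv]=\mathbb E[a^\top J\zeta(v)]\le\frac{\theta}{\sqrt r}\,\sqrt d\,c .
$$

Hence $\theta\le\sqrt{rd}\,c\le dc$. Letting $c$ decrease to $\gamma$ proves both upper bounds. ∎
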